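# Fatigue-Aware Bandits with Hidden Content Types

Claude

*Autonomous unpublished manuscript*

## Abstract

Content fatigue lowers the appeal of an item once similar items have been shown. Existing algorithms for the fatigue-aware Dependent Click Model (DCM) must be told which items are similar. We study the model when the partition of the $N$ items into types, the discount curve of each type, and the relevances are all unknown. We give a polynomial-time algorithm with regret $\tilde O(\sqrt{NHT})$ over $T$ users, where $H$ bounds the expected session length. A matching lower bound holds even when the types and discounts are known. The result assumes that the exit probabilities after a click and after a skip are comparable, as are the relevances within a type. It needs no gap between items, no minimum strength of fatigue, and no bound on the number of types.

## 1 Introduction

A platform that wants to avoid boring its users has to know what they regard as more of the same. Catalog labels are an unreliable guide: two songs from different genres may sound alike, and two articles from different sections may cover one story.

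Cao, Sun, Shen and Ettl (2020) introduced the fatigue-aware DCM. An item's click probability is discounted according to the number of earlier items of its type, and the user may leave at any position. Their algorithms take the types as input. The regret is $\tilde O(H^{3/2}\sqrt{NT})$ when the discount is known and $\tilde O(H^2\sqrt N\,T^{2/3})$ when it is not. We ask what learning costs when the types are unknown as well.

The difficulty is that fatigue can be collective. In a large type, each item may have an almost undetectable effect on each other item, while the type as a whole has a large effect on the list. Testing pairs is then too expensive, and so is ignoring the type.

We make three contributions. First, we recover types by amplification. Items carry random labels, and each item learns the average label of its own type through its clicks. Feeding this signal back turns a random imbalance into agreement within the type. Second, we sort a short list using only the types that this procedure finds. Third, we extend the method to a full catalog and show that the minimax regret is
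$$\tilde\Theta\big(\min\{HT,\sqrt{NHT}\}\big).$$
Under the assumptions of Section 3.1, hiding the types and their discounts therefore costs only logarithmic factors. The rate also improves on both bounds of Cao et al.

Section 2 reviews earlier work and Section 3 states the model. Section 4 treats short lists. Section 5 gives the full algorithm and the regret bounds. Complete proofs are in the Supplementary Material.

## 2 Related Literature

Bandit algorithms exist for the cascade model (Kveton et al. 2015) and the DCM (Katariya et al. 2016). BatchRank (Zoghi et al. 2017) and TopRank (Lattimore et al. 2018) handle unknown position effects. For lists of length $L$, TopRank has regret $\tilde O(\sqrt{L^3NT})$, against a lower bound of $\Omega(\sqrt{LNT})$. These models assume that sorting by a fixed attractiveness is optimal, which fails under content fatigue. For logit choice, Chen et al. (2026) leave open whether unknown multiplicative position effects can be learned at the rate available for known ones.

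Work on diverse rankings typically uses known topics or distances (Yue and Guestrin 2011; Slivkins et al. 2013), or competes with a $1-1/e$ fraction of the optimum (Radlinski et al. 2008). Lin et al. (2015) prove gap-dependent bounds for learning a greedy sequence. Oki and Sakaue (2024) obtain $O(LN^{1/3}T^{2/3})$ regret for unknown M$^\natural$-concave functions from noisy evaluations. That class includes sums of concave functions over a hidden partition. We compete with the exact optimum and determine the dependence on $N$, $H$ and $T$.

Several tools are borrowed. Shuffling within blocks comes from BatchRank and TopRank, randomly shifted grids from geometric approximation (Arora 1998), and halving from Even-Dar et al. (2006). Our recursion resembles nested Monte Carlo search (Cazenave 2009), although its completions serve only to make experiments cheap. The label dynamics resemble consensus protocols (Doerr et al. 2011). The lower bound uses the argument of Auer et al. (2002).

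## 3 Problem Formulation

### 3.1 Setting

Item $j\in[N]$ has a relevance $u_j\in[0,1]$ and a type $c(j)$. Type $c$ has a nonincreasing discount $f_c:\{0,1,\dots\}\to[0,1]$. After a prefix $P$ containing $|P_c|$ items of type $c=c(j)$, item $j$ is clicked with probability $u_jf_c(|P_c|)$. Cao et al. consider the case of a common discount.

A user reads a list of distinct items in order. She continues with probability $g$ after a click and $q$ after a skip. The platform observes her clicks and where she stops. For a list with click probabilities $z_1,z_2,\dots$, the expected reward is
$$R(z)=\sum_l\pi_lz_l,\qquad \pi_l=\prod_{l'<l}p(z_{l'}),\qquad p(z)=q+(g-q)z.$$
We write $\pi(P)$ for the probability of continuing past $P$. Regret is the expected loss over $T$ users relative to the best list.

The types, discounts and relevances are unknown. We assume the following.

- The values $T$ and $1/2\le q\le g<1$ are known, and $H:=1/(1-g)\le N$.
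- A number $\rho$ is known such that $u_j\le\rho u_{j'}$ whenever $c(j)=c(j')$.

The second assumption holds with $\rho=1/u_{\min}$. The unknown-discount proof of Cao et al. likewise carries a factor $1/u_{\min}^2$, in their equation (0.8).

Put
$$\kappa=\frac{1-q}{1-g},\qquad h=\Big\lceil\frac1{1-q}\Big\rceil,\qquad n=23h,\qquad \ell=\log(2NT\rho).$$
The Taobao estimates of Cao et al. give $\kappa\approx1.13$. Note that $H/\kappa\le h\le\lceil H\rceil$ and $q^h\ge1/8$. We use $C$ and $c_0$ for large and small absolute constants, and $\Lambda$ for a polynomial in $\ell,\kappa,\rho$. They may change between occurrences.

Every catalog is supplemented with unlimited *dummy* items, each with relevance zero and its own type. The platform omits dummies from the real list and simulates the corresponding continuation decisions, ignoring feedback after a simulated exit. The optimum is unchanged, and the real reward is at least the simulated one.

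### 3.2 Platform's optimization problem

Fix a prefix $P$ and a set $A$. The *slot* $(c,r)$ has value
$$a_{c,r}(A|P)=u_{(r)}f_c(|P_c|+r-1),$$
where $u_{(r)}$ is the $r$th largest relevance of type $c$ in $A\setminus P$, or zero if there is none. Let $a_1(A|P)\ge a_2(A|P)\ge\cdots$ be the sorted slot values. We omit $P$ when it is clear.

**Lemma 3.1.**

(a) $a_l(A|P)$ is monotone in $A$, and $a_l(A|PP')\ge a_{l+|P'|}(A|P)$.

(b) Any ordering of $A\setminus P$ after $P$ has $\sum_lz_l\le\sum_la_l(A|P)$.

(c) The best list drawn from $A$ has reward $R(a(A|\emptyset))$.

(d) For sequences $a,z$ in $[0,1]$, we have $R(a)-R(z)\le\kappa\sum_l\pi_l(a_l-z_l)_+$, where $\pi$ is computed from $z$.

For a common discount, part (c) is the offline theorem of Cao et al.

## 4 Learning within a Short Window

Fix a prefix $P$. Experiments take place in a *window* $W$ of at most $n$ items shown directly after $P$. If the user continues past $W$, we *record* the session with probability $(q/g)^{\#\text{clicks in }W}$.

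Whatever the clicks in $W$, a session is recorded with probability $\pi(P)q^{|W|}\ge c_0\pi(P)$. Thus, in a record, the window has the distribution we chose, and its clicks are conditionally independent with their true probabilities.

"With high probability" (w.h.p.) means conditional failure probability $e^{-C\ell}$, with $C$ as large as needed. There are only $e^{O(\ell)}$ such events, so failures contribute $O(1)$ regret. We stop accumulating errors and regret at the first failure.

### 4.1 Algorithm FIND-TYPES

Consider a block of the window whose items we may permute. A *part* consists of all its items of one type. A part of size $m$ meets consecutive discounts $f_1\ge\dots\ge f_m$, with mean $\bar f$. Let $\phi(v)=v(1-v)/2$.

**Algorithm 1: FIND-TYPES, with accuracy $\delta\le1$.** For each dyadic $\alpha\in[\max(\delta^2,1/n),1]$ and each $\mathcal V\in\{[0,\alpha],[1-\alpha,1]\}$, put $\tau=\delta\sqrt\alpha$. Perform $C^2\ell$ independent runs of steps 1–3, followed by step 4.

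1. Draw independent uniform labels $x_j\in\{-1,1\}$.
2. Repeat $\lceil\log_2n\rceil+2$ times:
   - For each $\xi\in\{-1,1\}$, collect $C\ell/\delta^2$ records. In each, order the block by independent keys $V_j\in[0,1]$ with distribution functions $v+\xi x_j\phi(v)$.
   - Set $Y_j=\mathbf 1\{j\text{ clicked},\,V_j\in\mathcal V\}/(1+\xi x_j\phi'(V_j))$. Let $\hat D_j$ be its average for $\xi=-1$ minus its average for $\xi=1$.
   - Except in the last repetition, redraw the labels independently, giving $x_j$ mean $\hat D_j/(2\tau)$ clipped to $[-1,1]$.
3. Call $j$ *confident* if finally $x_j\hat D_j>(2\rho+1)\tau$.
4. For each $j$ that is confident in at least $C\ell$ runs, output the set of items $j'$ with $x_j\hat D_{j'}>0$ in all those runs. Ignore duplicate outputs.

**Lemma 4.1.** W.h.p., every output set is a part. Moreover, for a polynomial $\Lambda_1$, every part that is not output satisfies
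$$-\Lambda_1\delta\sqrt{\frac m{m+1-t}}\le u_j(f_t-\bar f)\le\Lambda_1\delta\sqrt{\frac mt}\tag{1}$$
for all its items $j$ and all $t\le m$. The algorithm uses at most $\Lambda/\delta^2$ records.

**Proof outline:** The mean of $\hat D_j$ increases with the sum of the other labels in its part. If (1) fails, that response is strong enough to double an initial imbalance of order $\sqrt m$ repeatedly. Different parts evolve independently. □

### 4.2 Algorithm SORT

SORT receives a pool $A$ of $n$ items and scales $s_0\ge\dots\ge s_k=\varepsilon$, where $s_0\ge1$, $s_1\varepsilon\le1$ and $k=O(\ell)$.

It maintains an ordered partition of $A$ into *cells*. A cell has one *seat* for each of its items, and each seat carries an interval $[\nu^-,\nu^+]$. Cells are *mixed* or *pure*. Pure cells descended from one output of FIND-TYPES form a *chain*. Initially there is one mixed cell, and every interval is $[0,1]$.

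Let $\theta$ be the $3h$th largest lower endpoint. A seat is *live* if $\nu^+\ge\theta$. To form a window, assign each cell's items to its seats and show the live seats by decreasing $\nu^+$. Ties follow the order of cells and seats.

**Algorithm 2: SORT.** In stage $i=0,\dots,k-1$, put $s=s_{i+1}$ and $\delta=\sqrt{s\varepsilon/\Lambda_2}$, for a sufficiently large polynomial $\Lambda_2$. Process all cells with a live seat simultaneously.

1. Run FIND-TYPES on the mixed cells. Detach each output set, with as many seats, as a pure cell next to its parent. It starts a new chain.
2. Shuffle every cell uniformly. Estimate each item's clicks per record by $\hat G_j$, to accuracy $\delta$.
3. Order every cell by decreasing $\hat G_j$. Estimate the click probability at each live seat $t$ by $\hat z_t$, to accuracy $\delta$.
4. Draw a uniformly shifted grid of spacing $s$. Split each cell according to the grid interval containing $\hat G_j$, with higher intervals first. The children inherit the seats in order.
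5. Propose endpoints $L,U$ for every live seat.
   - In a mixed cell, use the child's grid interval.
   - At seat $t$ of a pure cell that had $m$ items before the split, start from $\hat z_t\pm4sm/t$. Along the chain's live seats, replace upper endpoints by prefix minima and lower endpoints by suffix maxima.
6. Replace $\nu^+$ by $U$ clipped to $[\nu^-,\nu^+]$. Then replace $\nu^-$ by $L$ clipped to the resulting interval.

Finally, return any window, called the window of stage $k$. Its first $3h$ items form the set $A^+$ of *winners*.

Let $n_c$ be the number of items of type $c$ in $A$, and write $f_{c,r}=f_c(|P_c|+r-1)$.

**Lemma 4.2.** Stage $i<k$ uses at most $\Lambda/(s_{i+1}\varepsilon)$ records, and the following hold.

(a) There are random variables $\beta_i$ with $E\beta_i\le\Lambda hs_i$ such that every window $W$ of stage $i\le k$ satisfies
$$\sum_{l\le|W|}\big(\max\{a_l(A),a_{4h}(A)\}-z_l\big)_+\le C\beta_i.$$
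If $W'$ is another window of that stage, a continuation of $PW$ becomes one of $PW'$ after at most $n$ substitutions within pure cells. These lower its click probabilities by at most $\beta_i$ in total.

(b) For every type $c$ and $m\le h$,
$$E\sum_{r\le m}\big(\max\{a_{c,r}(A),a_{2h}(A)\}-\max\{a_{c,r}(A^+),a_h(A^+)\}\big)_+\le\Lambda\varepsilon(m+n_c).$$

(c) Let $j$ have type $c$, and suppose exactly $r_j-1$ items of that type in $A$ are strictly more relevant. Then $j$ wins with probability at least $3/4$, unless
$$\sum_{r=r_j}^{h}\big(u_jf_{c,r}-\max\{a_{c,r}(A),a_{2h}(A)\}-\Lambda\varepsilon\big)_+\le\Lambda\varepsilon n_c.\tag{2}$$

**Proof outline:** Splits are permanent and can be wrong. An error of size $\delta$ matters only within distance $O(\delta)$ of a grid point, so its expected cost is $O(\delta^2/s)$. Inequality (1) gives the same control over undetected fatigue. □

## 5 Learning with Unknown Types and Discount Factors

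### 5.1 Algorithm FA-DCM-H

We build a list in segments of $h$ items. Each experiment needs a good continuation after its window, which we learn recursively at lower accuracy. Continuations draw only on the set $Y$ of items in the previous full list.

Let $J=5+\lceil\kappa\log T\rceil$ and $B=C\ell J^2$. Let $K\ge0$ be the least integer with $B^{-K}\le\sqrt{N/(hT)}$.

**Algorithm 3: FA-DCM-H.** Start with an empty list $S^0$. For $k=1,\dots,K$, let $Y$ be the items of $S^{k-1}$ and set $S^k=\mathrm{COMPLETE}(\emptyset,[N],k)$. Then offer $S^K$ to all remaining users. Stop whenever $T$ users have arrived.

$\mathrm{COMPLETE}(P,X,k)$ extends $P$ by $J$ successive calls to $\mathrm{SEGMENT}(\cdot,X,k)$ and returns the extension.

$\mathrm{SEGMENT}(P,X,k)$ returns $h$ dummies if its *level* $k$ is zero. Otherwise:

1. Compute $Q=\mathrm{COMPLETE}(P,Y,k-1)$, and let $I$ be its first $5h$ items.
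2. Offer $PQ$ to $C\ell B^k$ users. Let $\hat\pi$ be the fraction who continue past $P$. If $\hat\pi<B^{-k}$, return $h$ dummies. Otherwise set $s_i=B^{-i}/\sqrt{\hat\pi}$ for $0\le i\le k$.
3. Pad $X\setminus(P\cup I)$ with dummies to the smallest size of the form $18h2^a$, with $a\ge0$.
4. While more than $18h$ candidates remain, divide them randomly into batches of $18h$. For each batch, run SORT $C\ell$ times on the batch together with $I$.
   - Keep the candidates that win at least half of these runs.
   - Also keep those that win one additional run.
   - This keeps at most $9h$ candidates per batch. Pad them to exactly $9h$.
5. Run SORT on the remaining candidates together with $I$, and return the first $h$ items.

At the start of stage $i<k$ of each SORT run, fix one window $W$ and compute $\mathrm{COMPLETE}(PW,Y,i)$. Use this continuation throughout the stage, with the substitutions of Lemma 4.2(a).

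### 5.2 Regret analysis for Algorithm FA-DCM-H

**Lemma 5.1.** Conditionally on the past, the output of $\mathrm{SEGMENT}(P,X,k)$ satisfies
$$\pi(P)\,E\sum_{l\le h}\big(a_l(X|P)-z_l\big)_+\le\Lambda hB^{-k}.$$

**Proof outline:** In each type, the best item that fails the vote satisfies (2). The additional run supplies substitutes for it. □

**Theorem 5.2.** FA-DCM-H runs in time polynomial in $N,T,\rho$. On every instance of Section 3.1,
$$\mathrm{Regret}(T)\le\mathrm{poly}(\kappa,\rho,\log NT)\,\sqrt{NHT}.$$

**Proof outline:** At level $k$, stage $i$ lasts at most $\Lambda B^{i+k+1}$ sessions, each with expected regret at most $\Lambda hB^{-i}$. The recursive costs form a geometric series. Exploration therefore costs $\Lambda NB^{K+1}$, and the final list costs $\Lambda hTB^{-K}$. □

**Theorem 5.3.** Let $\rho\ge3/2$. Even if the types and discounts are known, every policy has regret at least $c_0\min\{hT,\sqrt{NhT}\}$ on some instance.

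Since regret never exceeds $HT$, we obtain the following.

**Corollary 5.4.** For bounded $\kappa$ and fixed $\rho\ge3/2$, the minimax regret is $\tilde\Theta(\min\{HT,\sqrt{NHT}\})$, whether or not the types and discounts are known.

## 6 Conclusion

A platform can learn which items tire its users, and by how much, at the regret rate available to a platform that knows both. This holds uniformly over all partitions and nonincreasing discounts under the stated assumptions.

The result concerns rates. Its constants are large, and we make no claim about practical performance. We have not determined the optimal dependence on $\kappa$, or whether the dependence on $\rho$ can be removed. Overlapping types are a further open direction.

# Supplementary Material

## Proof of Lemma 3.1

(a) Monotonicity is immediate. If one item of type $c$ is appended to $P$, the new slot $(c,r)$ has the discount of the old slot $(c,r+1)$ and at least its relevance. Other types are unaffected. Iterating proves the claim.

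(b) Apply the rearrangement inequality within each type.

(c) Suppose positions $l<l'$ hold items of one type and the later item is more relevant. Swapping them preserves $z_lz_{l'}$ and does not decrease $z_l$ or $z_l+z_{l'}$. The reward from position $l$ onward has the form
$$z_l+p(z_l)\big[x+y\big(z_{l'}+p(z_{l'})w\big)\big],\qquad x,w\ge0,\quad 0\le y\le1,$$
so it does not decrease. We may therefore assume that the click probabilities are the slot values. Exchanging adjacent values $z<z'$ gains $(1-q)(z'-z)$ times the probability of reaching them. Thus decreasing order is best. It is feasible because slot values decrease within each type.

(d) Replace the coordinates of $a$ by those of $z$ from left to right. Replacement $l$ lowers the reward by
$$\pi_l(a_l-z_l)\big[1+(g-q)R(a_{l+1},\dots)\big].$$
The bracket lies between $1$ and $1+(g-q)H=\kappa$. ∎

## Proof of Lemma 4.1

Fix $\mathcal V$ and a part of size $m$. Let $M$ be the sum of its labels, and let $D_j$ be the mean of $\hat D_j$ given the labels. Key densities lie in $[1/2,3/2]$, so $Y_j\le2$ and $EY_j^2\le2\alpha$. Since $\alpha\ge\delta^2$, Bernstein's inequality gives $|\hat D_j-D_j|\le\tau$ w.h.p.

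Suppose the signs $\xi x_{j'}$ of the other $m-1$ items sum to $y$, and let $Z(v)$ count their keys below $v$. Put $\Phi(y)=\int_{\mathcal V}Ef_{1+Z(v)}\,dv$. This function is nonincreasing. The weight in $Y_j$ cancels the density of $V_j$, so
$$D_j=u_j\Psi(M-x_j),\qquad \Psi(y)=\Phi(-y)-\Phi(y),\tag{3}$$
where $\Psi$ is odd and nondecreasing.

**Every output is a part.** Suppose $j$ is confident, say with $x_j=1$. Any $j'$ in its part has $M-x_{j'}\ge M-x_j$. By (3), $D_{j'}\ge D_j/\rho>2\tau$, so $\hat D_{j'}>0$.

The processes of different parts are independent, and each is invariant in law under a change of all signs. An item outside the part therefore agrees with $j$ in all its confident runs, if there are at least $C\ell$ of them, with probability at most $2^{-C\ell}$.

**A steep part has a strong response.** Put $d_r=f_r-f_{r+1}$. Changing one sign from negative to positive lowers $\Phi$ by
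$$\sum_rd_r\int_{\mathcal V}2\phi(v)\Pr(Z'(v)=r-1)\,dv,$$
where $Z'$ counts the remaining $m-2$ keys.

Let $V_{(r)}$ be the $r$th smallest of all $m-1$ keys. Its density at $v$ is a sum over the key located at $v$. Each term is that key's density times the probability that exactly $r-1$ others lie below $v$. Any two keys have probabilities of lying below $v$ within a factor of three, and likewise of lying above it. The density of $V_{(r)}$ is thus at most $\frac92m\Pr(Z'(v)=r-1)$. Hence the decrease in $\Phi$ is at least
$$\frac{c_0}m\sum_rd_r\,E\big[\phi(V_{(r)})\mathbf 1\{V_{(r)}\in\mathcal V\}\big].\tag{4}$$

Generate the keys from uniform variables, and let $U_{(r)}$ be the corresponding order statistic. Then $\frac23U_{(r)}\le V_{(r)}\le2U_{(r)}$ and $1-V_{(r)}\ge\frac23(1-U_{(r)})$. Markov's inequality, applied first to a count and then to $U_{(r)}$, gives
$$\Pr\big(U_{(r)}\le r/(10m)\big)\le\tfrac1{10},\qquad \Pr\big(U_{(r)}\ge3r/(2m)\big)\le\tfrac23.$$
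For $r\le m/2$, it follows with probability at least $1/5$ that $r/(15m)\le V_{(r)}\le3r/m$ and $1-V_{(r)}\ge1/6$.

Group the indices $r\le m/2$ into dyadic blocks $t\le r<2t$. Group the others into blocks $t\le m-r<2t$. Call the part *steep* if some item and some block satisfy
$$u_j\sum_{r\in\text{block}}d_r>\Lambda_0\delta\sqrt{m/t},\tag{5}$$
where $\Lambda_0=C\ell\rho^2$.

If the part is not steep, summing over blocks bounds the deviations from $f_{\lfloor m/2\rfloor+1}$ as in (1). Averaging those bounds gives $u_j|\bar f-f_{\lfloor m/2\rfloor+1}|\le C\Lambda_0\delta$. This proves (1).

If (5) holds, then $t/m\ge\max(\delta^2,1/n)$. Choose a dyadic $\alpha\le1$ between $\min(1,6t/m)$ and $12t/m$. Use $\mathcal V=[0,\alpha]$ for a block of the first kind and, by reflection, $[1-\alpha,1]$ for the second. The expectation in (4) is at least $c_0t/m$ throughout the block. Consequently every item of the part satisfies
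$$u_j\Psi(y)\ge\lambda\tau y/m\quad(y\ge0),\qquad\lambda=c_0\Lambda_0/\rho.\tag{6}$$
Here $\lambda$ is an arbitrarily large constant multiple of $\ell\rho$.

**A steep part reaches agreement.** In one record, $\operatorname{Var}(\sum_jY_j)\le Cm\alpha$, where the sum is over the part. Indeed, the expected variance given the keys is at most $6m\alpha$. Resampling one key changes the conditional mean only if its old or new value lies in the end interval $\mathcal V$. The change is at most $2+2\sum_rd_r\le4$. The Efron–Stein inequality now gives the claim.

Since $m\ge2$, the Paley–Zygmund inequality shows that initially $M\ge\max(2,\sqrt{m/2})$ with probability at least $1/24$. While this holds, (6) gives $D_j\ge\lambda\tau M/(2m)$ for every $j$. If $m\le\lambda/6$, then $D_j\ge3\tau$ and all labels become positive immediately.

Otherwise, the mean of the new label of $j$ is at least
$$\frac{\min(D_j,\tau)+\hat D_j-D_j}{2\tau}.$$
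The summed estimation error in this expression has variance $O(m)$, as does the error from redrawing the labels. By Chebyshev's inequality, except with probability $c_0/\ell$, the new sum satisfies
$$M'\ge\min(\lambda M/4,m/2)-C\sqrt{m\ell}\ge\min(2M,m/4).$$
Thus, with constant probability, $M$ reaches $m/4$ within $\lceil\log_2n\rceil$ updates. The next update makes every label positive. From then on $D_j\ge\lambda\tau/2$, so every item ends confident.

Each item is therefore confident in a constant fraction of the runs w.h.p., and the part is output. The number of records follows from the loops. ∎

## Proof of Lemma 4.2

A part now means the items of one type in one cell. We write $a_{c,r}$ and $a_l$ for the values of $A$.

**Ranks are well defined.** Intervals only shrink. Thus $\theta$ never decreases, dead seats stay dead, and at least $3h$ seats are live. By induction, both endpoints are nonincreasing along the live seats of a chain, because clipping is monotone in all its arguments. Those seats form a prefix of the chain.

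By Lemma 4.1, two items of one type in different cells either share a chain or were separated by a grid split of a mixed cell. In the latter case, the intervals of the earlier cell lie weakly above those of the later cell.

Items of one type therefore appear in the order of their cells. Each part occupies consecutive ranks, and the displayed ranks of a type form a prefix. All seats of a mixed cell have the same interval, so each slot $(c,r)$ with $r\le n_c$ has a well-defined interval.

**Widths.** Consider a part of size $m$ that is about to be split. Index its discounts by local ranks $t$, and put $\bar f=m^{-1}\sum_{t\text{ live}}f_t$. Then
$$|\hat G_j-u_j\bar f|\le\delta,\qquad f_t\le\bar fm/t\quad(t\text{ live}).\tag{7}$$
Two of its items in the same child satisfy $|u_j-u_{j'}|f_t\le3sm/t$. In a pure cell, $\hat z_t\pm4sm/t$ contains $u_jf_t$ for every item $j$ of the child that owns seat $t$.

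After the split, put $b_{c,r}=8sm/t$ for the corresponding slot. Initially put $b_{c,r}=1$, and for dead slots put $b_{c,r}=0$. At a live slot, $b_{c,r}$ bounds both the interval's width and the spread of $u_jf_{c,r}$ over its part. In stage $i$,
$$\sum_rb_{c,r}\le C\ell n_cs_i.\tag{8}$$

**Ordering errors.** List the items of type $c$ cell by cell, sorting each part by true relevance. Let $u_{[r]}$ be the $r$th relevance in this list, and define
$$u_r^-=\min_{r'\le r}u_{[r']},\qquad u_r^+=\max_{r'\ge r}u_{[r']}.$$
The interval $[u_r^-,u_r^+]$ contains both $u_{[r]}$ and the true $r$th largest relevance. It begins as a point and can only grow. It changes only when the part containing rank $r$ is split.

Suppose rank $r$ is live and has local rank $t$. Let $\hat G_{(t)}$ be the part's $t$th largest estimate, which is within $\delta$ of $u_{[r]}\bar f$. The top $t$ estimates belong to items with $u_j\bar f\ge u_{[r]}\bar f-2\delta$. The bottom $m-t+1$ belong to items with $u_j\bar f\le u_{[r]}\bar f+2\delta$. By (7), the split increases $(u_r^+-u_r^-)f_{c,r}$ by at most $4\delta m/t$.

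If $\hat G_{(t)}$ is more than $2\delta$ from the grid, earlier children contain only better items and later children only worse ones. There is then no increase. The grid is drawn after the estimates, so the expected increase is at most $16\delta^2m/(st)$.

**Interval errors.** At a pure split, the proposals satisfy $U\ge u_r^-f_{c,r}$ and $L\le u_r^+f_{c,r}$. Taking prefix minima and suffix maxima preserves these inequalities, by the definitions of $u_r^\pm$.

At a mixed split, (1) places $u_{[r]}f_{c,r}$ within
$$\eta_t=2\Lambda_1\delta\sqrt{m/\min(t,m+1-t)}$$
of $\hat G_{(t)}$. Its distance from the proposed grid interval is at most $\eta_t$, and is nonzero with probability at most $2\eta_t/s$.

Let $e_{c,r}$ be the sum of these distances over mixed splits, plus $(u_r^+-u_r^-)f_{c,r}$ after the last split at which the slot was live. Summing the harmonic series over ranks, and then over stages, gives
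$$E\sum_re_{c,r}\le C\ell^2\Lambda_1^2n_c\varepsilon/\Lambda_2\le n_c\varepsilon.\tag{9}$$

An updated upper endpoint is at least the minimum of its old value and its proposal. The reverse statement holds for lower endpoints. Hence, at all times,
$$\nu^+_{c,r}\ge a_{c,r}-e_{c,r},\qquad \nu^-_{c,r}\le a_{c,r}+e_{c,r}.\tag{10}$$

Put $\beta_{c,r}=b_{c,r}+e_{c,r}$, with value zero for $r>n_c$. Let $\beta=\beta_i$ be their sum in stage $i$. By (8) and (9), $E\beta_i\le\Lambda hs_i$. For a live slot and any item $j$ of its part,
$$|\nu^+_{c,r}-a_{c,r}|\le\beta_{c,r},\qquad |u_jf_{c,r}-a_{c,r}|\le\beta_{c,r}.\tag{11}$$
The lower bound on $u_jf_{c,r}$ also holds for items in earlier parts of the type, since their relevances are at least $u_r^-$.

**Part (a).** Let $\nu_1\ge\nu_2\ge\cdots$ be the upper endpoints. Matching two sequences in sorted order minimizes the sum of positive differences, so (10) gives $\sum_l(a_l-\nu_l)_+\le\beta$.

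At least $h$ of the best $4h$ slots have $\nu^-\le\theta$. Each of these, live or dead, has $a_{c,r}\le\theta+\beta_{c,r}$. Thus every live seat has $\nu_l\ge\theta\ge a_{4h}-\beta/h$. Also, (11) gives $\sum_{l\le|W|}(\nu_l-z_l)_+\le2\beta$. Adding these bounds proves the displayed inequality.

Two windows of one stage contain different items only in partly live pure cells. In the continuation, replace each item of $W'\setminus W$ by a distinct item of $W\setminus W'$ from the same cell. All type counts are preserved. A cell with $m'$ live seats needs at most $m'$ substitutions. They occur at later ranks, so each loses at most the smallest $b_{c,r}$ among those seats. The total loss is at most $\beta$.

**Part (b).** Work in stage $k$ and put $\theta'=\nu_{3h}$. By (11) and the sentence following it, a winning slot satisfies
$$a_{c,r}(A^+)\ge a_{c,r}-\beta_{c,r}\ge\theta'-2\beta_{c,r}.$$
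Every other slot has $a_{c,r}\le\theta'+\beta_{c,r}$.

Among the $3h$ winning slots, at least $h$ have $a_{c,r}\le a_{2h}$, and at least $h$ have $a_{c,r}(A^+)\le a_h(A^+)$. Averaging over each group gives
$$\theta'\le a_{2h}+\beta/h,\qquad \theta'\le a_h(A^+)+2\beta/h.\tag{12}$$
Similarly, at least $h$ of the best $2h$ slots of $A$ have $a_{c,r}(A^+)\le a_h(A^+)$. Therefore $a_{2h}\le a_h(A^+)+3\beta/h$.

Each summand in (b) is thus at most $\beta_{c,r}+3\beta/h$. Apply (8) and (9).

**Part (c).** With probability at least $3/4$, both of the following hold:

- Whenever the cell of $j$ is split, $\hat G_j$ is at least $s/(100k)>2\delta$ from the grid.
- The errors $e_{c,r}$ sum to at most $10n_c\varepsilon$ over its type, and to at most $10n\varepsilon$ over all types.

On this event, earlier parts of the type contain only better items and later parts only worse ones. The part of $j$ therefore always contains rank $r_j$. Let $r^*$ be the last rank of its final part.

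Fix $r\ge r_j$ and consider the upper proposals for slot $r'=\min(r,r^*)$. At a pure split, the proposal is at least $u_jf_{c,r'}\ge u_jf_{c,r}$. At a mixed split, it is at least $\hat G_j+s/(100k)$. On the other hand, (1) and monotonicity give
$$u_jf_{c,r}\le\hat G_j+2\Lambda_1\delta\sqrt{1+\frac{n_c}{r-r_j+1}}.$$
Using $(x-y)_+\le x^2/y$ and a sufficiently large $\Lambda_2$, we obtain
$$u_jf_{c,r}\le\nu^+_{c,r'}+\varepsilon\Big(1+\frac{n_c}{r-r_j+1}\Big).\tag{13}$$

Suppose $j$ does not win. Then slot $r^*$ does not win either. If slot $r$ does not win, we have $\nu^+_{c,r'}\le\theta'\le a_{2h}+\Lambda\varepsilon$ by (12), and we apply (13). If slot $r$ wins, it belongs to the final part of $j$, so $u_jf_{c,r}\le a_{c,r}+\beta_{c,r}$ by (11).

Summing over $r$ proves (2). That inequality is a deterministic property of $P$, $A$ and $j$. If it fails, $j$ must win on the event above. ∎

## Proof of Lemma 5.1

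The case $k=0$ is trivial. By Chernoff bounds, w.h.p. an early return implies $\pi(P)\le2B^{-k}$, which also gives the claim. Otherwise $\hat\pi$ is within a factor of two of $\pi(P)$, and
$$\pi(P)s_i\le2B^{-i}.\tag{14}$$

Consider one halving round. Let $Z$ and $Z'$ be the candidates before and after it, together with $I$. W.h.p., a random batch contains at most twice its expected number of items of each type, plus $C\ell$. For any collection of at most $h$ types, it follows that
$$\sum_c\max_{\text{pools}}n_c\le C\ell h.\tag{15}$$
By Lemma 4.2(c), w.h.p. every candidate that wins fewer than half of its runs satisfies (2).

Suppose type $c$ supplies its first $m_c\ge1$ slots to the best $h$ slots of $Z$. If no candidate of this type fails the vote, its slot values are unchanged. Otherwise let $j$ be the most relevant one that fails, and let $A$ be its pool.

All strictly better items survive, so their slots are unchanged. Every remaining rank satisfies $r\ge r_j$ and $a_{c,r}(Z)\le u_jf_{c,r}$. The additional run on $A$ is independent of the votes, and its winners belong to $Z'$. Combining (2) with Lemma 4.2(b), conditionally on the batches and votes, gives
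$$E\sum_{r\le m_c}\big(a_{c,r}(Z)-\max\{a_{c,r}(Z'),a_h(Z')\}\big)_+\le\Lambda\varepsilon(m_c+n_c).$$

Over any $h$ distinct slots, these maxima sum to at most $\sum_{l\le h}a_l(Z')$. By (15),
$$E\sum_{l\le h}\big(a_l(Z)-a_l(Z')\big)\le\Lambda h\varepsilon.$$
Every summand is nonnegative by Lemma 3.1(a). Add this bound over the $O(\ell)$ halving rounds, apply Lemma 4.2(a) to the final run, and use (14). ∎

This proof does not use the quality of $I$ or of the continuations. In particular, $\Lambda$ does not grow with the recursion depth.

## Proof of Theorem 5.2

If $K=0$, then $HT\le\kappa\sqrt{NhT}$ and there is nothing to prove. Assume $K\ge1$. Since $h\le N$, we have $K=O(\ell)$ and $B^{-(K-1)}\ge1/T$.

Positions beyond $Jh$ contribute at most $\kappa Hg^{Jh}\le\kappa H/T$ to the bound in Lemma 3.1(d). Let $R^*$ be the optimal reward. Lemmas 3.1 and 5.1 then give
$$E[R^*-R(S^k)]\le\Lambda h(B^{-k}+1/T).\tag{16}$$

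Fix an iteration of the main loop, and hence $Y$. Define the *shortfall* of a block of a list as the sum of $\pi_l(a_l(Y|\emptyset)-z_l)_+$ over its positions.

**Segments and windows.** By Lemmas 3.1(a) and 5.1, a level-$k$ segment has expected shortfall at most $\Lambda hB^{-k}$.

For a call at level $k$, put
$$\gamma=\sum_{l\le5h}\big(a_l(Y|P)-a_l(I|P)\big).$$
The summands are nonnegative. The set $I$ consists of five level-$(k-1)$ segments, each reached with probability at least $q^{5h}\pi(P)$. Lemmas 3.1(a,b) and 5.1 imply
$$\pi(P)E\gamma\le\Lambda hB^{-(k-1)}.$$

Every pool $A$ contains $I$. Averaging over $4h<l\le5h$ gives $a_{4h}(A|P)\ge a_{5h}(Y|P)-\gamma/h$. Consequently,
$$\sum_{l\le n}\big(a_l(Y|P)-\max\{a_l(A|P),a_{4h}(A|P)\}\big)_+\le C\gamma.$$
Together with Lemma 4.2(a) and (14), this bounds the expected shortfall of a window of stage $i<k$ by $\Lambda hB^{-i}$.

**One session.** Consider a session in stage $i$ of a level-$k$ call. Its prefix has at most $K(J+1)$ blocks. Each is a segment of level at least $k$, or a window from a stage of index at least $k$. The prefix is followed by a stage-$i$ window and $J$ level-$i$ segments.

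Changing the window and making the substitutions affects at most $2n$ positions. It therefore increases reach probabilities by a factor of at most $q^{-2n}=O(1)$. The substitutions add at most $\pi(P)\beta_i$ to the shortfall. The whole list thus has expected shortfall at most $\Lambda hB^{-i}$.

The best list in $Y$ is at least as good as the previous full list, whose level is at least $i$. By (16) and Lemma 3.1(c,d), the session has expected regret at most $\Lambda hB^{-i}$. Sessions used to estimate $\hat\pi$ obey the same bound with $i=k-1$.

**All sessions.** Stage $i$ needs at most $\Lambda\hat\pi B^{i+k+1}$ records. W.h.p., $\Lambda B^{i+k+1}$ sessions supply them.

The numbers of calls and sessions thus have deterministic upper bounds. Index each potential session by its place in the recursion, and assign zero loss to blocks and sessions that never occur. The expectation bounds above can then be added. Excluding recursive calls, one level-$k$ SORT run costs at most $\Lambda hB^{k+1}$.

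A SEGMENT call on $X$ performs $O(\ell(1+|X|/h))$ SORT runs. Since $|Y|\le Jh$, a call on $Y$ makes at most $D=O(\ell J^2)$ direct SEGMENT calls at each lower level. Let $F_k$ bound its expected regret, including those calls. Then $F_0=0$ and
$$F_k\le\Lambda hB^{k+1}+D\sum_{i<k}F_i.$$
Choose the constant in $B$ so that $B\ge2D+1$. Induction gives $F_k\le2\Lambda hB^{k+1}$.

A call on $[N]$ satisfies the same bound with an extra factor $1+N/h$, because all its recursive calls use $Y$. Summing over the main loop and applying (16) to $S^K$,
$$\mathrm{Regret}(T)\le\Lambda NB^{K+1}+\Lambda h(TB^{-K}+1)\le\Lambda B^2\sqrt{NhT}.$$
Since $B$ is polynomial in $\ell$ and $\kappa$, this proves the regret bound. There are at most $\Lambda NB^K$ calls, each requiring only polynomial-time sampling, averaging and sorting. ∎

## Proof of Theorem 5.3

Take $m=\lfloor h/2\rfloor\ge1$ types of $d=\lfloor N/m\rfloor\ge2$ items each. Set $f_c(0)=1$ and $f_c(r)=0$ for $r\ge1$. Any remaining items have relevance zero and their own types.

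In each of the $m$ types, an independently and uniformly chosen item has relevance $1/2+\Delta$. The others have relevance $1/2$, where
$$\Delta=\tfrac14\min\{1,\sqrt{d/T}\}.$$

Suppose a list fails to show the best item first in $x$ of these types. Sorting its click probabilities can only raise its reward, and $\partial R/\partial z_l\ge q^{l-1}\ge1/8$ for $l\le m$. The list therefore loses at least $x\Delta/8$.

Fix one type and the best items of all other types. Let $T_j$ count the lists in which $j$ is the first item of the fixed type. Write $E_0$ for expectation when all its relevances are $1/2$, and $E_j$ when $j$ is best. The relative entropy between these two laws is at most $4\Delta^2E_0T_j$. Pinsker's and Jensen's inequalities give
$$\frac1d\sum_jE_jT_j\le\frac Td+T\Delta\sqrt{2T/d}\le0.86\,T.$$

Summing over types, the average regret is at least $0.14\,mT\Delta/8$. Since $m\ge h/3$ and $md\ge N/2$, this is at least $c_0\min\{hT,\sqrt{NhT}\}$. ∎
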